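# A Classification of $f$-Divergences by Their Mixing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $f$-divergence defines a mixing time. We determine when one such mixing time is at most a multiple of another, with a multiple and accuracies that do not depend on the chain. For finite, irreducible, aperiodic Markov chains we give a necessary and sufficient condition that covers all non-negative convex generators vanishing only at $1$. When $f$ is doubling at $0$ and $\infty$, we also find the optimal multiple for bounding the $g$-mixing time by the $f$-mixing time. It is the least $k$ such that $g=O(F^{\circ k})$, where $F(t)=f(t)+2\max\{t,1\}$, so it is an integer or infinite. For reversible chains we give a different necessary and sufficient condition, and show that two-state chains already decide it. Finally, for $f$ doubling at $\infty$ and $g(0)<\infty$, we characterize when the measured $f$-divergence controls the Petz $g$-divergence on primitive quantum channels. In particular, the measured and Umegaki relative entropies have equivalent mixing times uniformly in the dimension, while the measured and Petz $\chi^2$-divergences do not.

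## I. Introduction

A system that passes repeatedly through the same noisy channel usually forgets where it started. To say how long this takes, one must choose a measure of distance from equilibrium. The $f$-divergences offer an infinite family of choices, all consistent with data processing.

George, Zheng, and Bansal [1] asked whether this whole family is needed. They showed that, for a large class of $f$, the asymptotic contraction rate of a fixed chain $W$ is bounded by the $\chi^2$ contraction coefficient. They also bounded the mixing time $t^f_{\rm mix}(W,\delta)$ under a class of $f$-divergences, and extended both results to the Petz divergences of quantum channels.

These mixing time bounds depend on the smallest stationary probability. This dependence is harmless when time tends to infinity, but it matters when the system grows, which is the usual regime for studying mixing. We therefore ask:

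1. For which $f$ and $g$ is the $g$-mixing time at most a constant times the $f$-mixing time, uniformly over chains, and what is the best constant?
2. How does the answer change for reversible chains and for quantum channels?

To make this precise, define

$$
R(f,g):=\sup_{\delta>0}\ \inf_{\delta'>0}\ \sup_W\ \frac{t^g_{\rm mix}(W,\delta)}{t^f_{\rm mix}(W,\delta')},\tag{1}
$$

where $W$ ranges over irreducible, aperiodic chains on all finite alphabets. Note that $\delta'$ is chosen before the chain. We say $f$ *controls* $g$ if $R(f,g)<\infty$, and that they are *equivalent* if each controls the other.

**Summary of Results.** Generators are convex, non-negative, and vanish only at $1$. Write $F(t)=f(t)+2\max\{t,1\}$ and $\varphi(t)=F(t)/t$ for $t\ge1$, and let $F^{\circ k}$ be the $k$-fold composition.

1. In Section III we show that running a chain $k$ times as long composes the generator with itself $k$ times (Lemma 3).
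2. In Section IV-B we prove that $f$ controls $g$ if and only if, for some $m$, we have $g(t)\le F^{\circ m}(t)$ near $\infty$ and $g(mt)\le F^{\circ m}(t)$ near $0$. If $f$ is doubling at $0$ and $\infty$, as is every example tabulated in [1], then
$$R(f,g)=\min\{k\ge1: g=O(F^{\circ k})\}.$$
This is Theorem 7, our main result.
3. In Section IV-C we prove that $f$ controls $g$ on reversible chains if and only if it does so on two-state chains. This happens exactly when, for some $k$, we have $g(t/\varphi(t)^k)\le t$ whenever $t\ge\varphi(t)^k$ (Theorem 9). Even here there is a continuum of equivalence classes.
4. In Section V we assume that $f$ is doubling at $\infty$ and $g(0)<\infty$. We prove that the measured $f$-divergence controls the Petz $g$-divergence on primitive quantum channels if and only if $g(t\varphi(t)^r)=O(t\varphi(t)^{2r})$ for some $r$ (Theorem 13).

### A. Relation to Previous Work

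1. *Contraction rates:* The rate theorem of [1] builds on [2], [3]. George and Tomamichel [4] later showed that a family of quantum $\chi^2$ contraction coefficients can be computed efficiently, and Tan, Tomamichel, and George [5] obtained tight rates for primitive channels. The resulting mixing time bounds depend on the stationary state or on the dimension. Our comparisons depend on neither.

2. *Comparison of mixing times:* The closest works are those of Chen and Saloff-Coste [6], who compare $L^p$ mixing times by interpolation, and Wang and Choi [7], who sort the commonly used divergences into four types according to their cutoff behaviour. Hermon and Peres [8] characterize the $L^2$ and entropy mixing times of reversible chains by hitting times. Lamplighter walks separate total variation from uniform mixing [9]. These works concern particular divergences. To our knowledge, neither a criterion for arbitrary pairs of generators nor a formula for (1) was known.

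3. *Methods:* For power functions, Lemma 3 is essentially the familiar interpolation bound. The integral representation of $f$-divergences by hockey-stick divergences is standard [10], and contraction of the latter is applied to mixing in [11]. Our extremal chains are weighted versions of the winning streak chain [12]. The last step of Theorem 9 uses the standard bound on separation by total variation [12]. Lemma 12 is a weak form of a bound of Li [13]; we include a short proof.

## II. Notation and Background

**Definition 1.** A *generator* is a convex $f:(0,\infty)\to[0,\infty)$ that vanishes exactly at $1$. We set $f(0):=f(0^+)$ and $D_f(\mathbf p\Vert\mathbf q)=\sum_x q(x)f(p(x)/q(x))$. We call $f$ *doubling at $\infty$* if $f(2t)=O(f(t))$ as $t\to\infty$, and *doubling at $0$* if $f(t/2)=O(f(t))$ as $t\to0$.

Total variation has such a generator. So does any strictly convex $f$ with $f(1)=0$, after adding a multiple of $t-1$, which does not change $D_f$. We use the following functions throughout:

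$$
f_+(t):=f(t)\mathbf 1_{t\ge1},\qquad F(t):=f(t)+2\max\{t,1\},\qquad \varphi(t):=2+\frac{f_+(t)}t,
$$

with $\varphi(0):=2$. The function $f_+$ is convex and non-decreasing, and $\varphi$ is continuous and non-decreasing. On $[1,\infty)$, the function $F(t)=t\varphi(t)$ is increasing.

**Fact 2.** Convexity gives the following for any generator $f$.

1. For each $\eta>0$ there is $C_\eta$ with $|t-1|\le\eta+C_\eta f(t)$. Hence $D_f(\mathbf p\Vert\mathbf q)\le\delta$ implies $\Vert\mathbf p-\mathbf q\Vert_1\le\varepsilon_f(\delta)$, for a positive function $\varepsilon_f$ that tends to $0$ with $\delta$.
2. On any compact interval that contains $1$ and on which $f$ is finite, $f(t)\le C|t-1|$.
3. For $c\in[0,1]$, we have $f_+(ct)\le cf_+(t)$.

A *chain* is an irreducible, aperiodic, column-stochastic matrix $W$ on a finite alphabet. Its stationary distribution is $\boldsymbol\pi$, and $\Pi$ denotes the channel that always outputs $\boldsymbol\pi$. Its mixing time is

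$$
t^f_{\rm mix}(W,\delta):=\min\{n\ge1:\max_{\mathbf p}D_f(W^n\mathbf p\Vert\boldsymbol\pi)\le\delta\}.
$$

The maximum is attained at a point mass and is non-increasing in $n$. Control on a subclass of chains is defined by restricting $W$ in (1). Control is transitive.

We write $\mathbb E$ for expectation under $\boldsymbol\pi$. A *density* is a function $u\ge0$ with $\mathbb Eu=1$. A chain $P$ acts on densities by

$$
Su:=\sum_x\pi(x)u(x)\,p_x,\qquad p_x(y):=P(y|x)/\pi(y).
$$

The operator $S$ is positive, $S1=1$, and $\mathbb E[Su]=\mathbb Eu$. We call $P$ *$(f,\delta)$-mixed* if $\mathbb Ef(Su)\le\delta$ for every density $u$. Thus $W^n$ is $(f,\delta)$-mixed exactly when $n\ge t^f_{\rm mix}(W,\delta)$.

## III. Divergence Inequalities for Iterated Channels

This section gives three ways in which a bound that holds for every input improves under iteration. None of them depends on the alphabet or on $\boldsymbol\pi$.

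**Lemma 3 (Composition).** Let $P$ be $(f,\delta)$-mixed and $0<\lambda\le1/\delta$. Define $H_1=\lambda f$ and $H_{k+1}=\lambda f_+\circ H_k$. Then for every density $u$ and every $k\ge1$,

$$
\mathbb E\,H_k(S^ku)\le\lambda\delta .
$$

*Proof.* The case $k=1$ is the hypothesis. Assume the claim for $k$ and put $v=H_k(S^ku)$. Since $\mathbb Ev\le1$, the function $v'=v+1-\mathbb Ev$ is a density and $v'\ge v$. Since $H_k$ is convex, Jensen's inequality gives

$$H_k(S^{k+1}u)\le Sv\le Sv'.$$

Apply the non-decreasing function $\lambda f_+$, take expectations, and use $\mathbb Ef_+(Sv')\le\delta$. ∎

We will choose $\lambda$, depending only on $f$, so that $\lambda f\ge F$ outside $(1/2,2)$. Since $F\ge2$, induction then gives

$$
H_k(t)\ge F^{\circ k}(t)\qquad\text{for } t\notin(1/2,2).\tag{2}
$$

The next lemma says that small likelihood ratios are pushed away from zero.

**Lemma 4 (Dilation).** Let $r\ge1$ be an integer and $\theta(s)=1-(1-s)^r$. There is $h:[0,\infty)\to[0,\infty]$, depending only on $f$ and $r$, such that

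$$h(\theta(s))\ge(1-s)^{r-1}f(s)\qquad\text{for }s\in[0,1),$$

and $\mathbb E\,h(S^ru)\le r\delta$ for every $(f,\delta)$-mixed $P$ and every density $u$.

*Proof.* By convexity there is a positive measure $\mu$ on $(0,1]$ with

$$f(t)\mathbf 1_{t\le1}=\int(s-t)_+\,\mu(ds).$$

Define $h(t)=\int(\theta(s)-t)_+\,\mu(ds)$. The first claim follows from $\theta(s')-\theta(s)\ge(1-s)^{r-1}(s'-s)$ for $s'\ge s$.

For the second claim, let $\ell_x(s)=\mathbb E(s-p_x)_+$, so that $\int\ell_x\,d\mu\le\delta$. Take a density $u$ and $a\in[0,1]$, and put $v=(u-a)_+$. Then $v\le u$ and $\mathbb Ev\ge1-a$, so

$$
Sv\ge s(1-a)-\sum_x\pi(x)u(x)(s-p_x)_+ .
$$

Since $Su=a+Sv-S[(a-u)_+]$, we obtain

$$
\mathbb E\big(a+s(1-a)-Su\big)_+\le\mathbb E(a-u)_++\sum_x\pi(x)u(x)\ell_x(s).
$$

Starting from $a=0$ and applying this $r$ times gives

$$
\mathbb E(\theta(s)-S^ru)_+\le\sum_{j=0}^{r-1}\sum_x\pi(x)(S^ju)(x)\,\ell_x(s).
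$$

Integrating against $\mu$ proves the claim. ∎

The last inequality concerns the worst-case hockey-stick divergence $K_n(M):=\max_u\mathbb E(S^nu-M)_+$, where $M\ge0$ and $u$ ranges over densities.

**Lemma 5.** $K_{n+n'}(M+M')\le K_n(M)\,K_{n'}(M')$.

*Proof.* We have $S^nu\le M+\epsilon v$ for a density $v$ and some $\epsilon\le K_n(M)\le1$. Hence $S^{n+n'}u\le M+M'+\epsilon\,(S^{n'}v-M')_+$. ∎

## IV. Mixing Times of Markov Chains

We first construct chains that nearly saturate Lemmas 3 and 4. We then classify the divergences on general chains and on reversible chains.

### A. Extremal Chains

**Lemma 6.** Fix generators $f,g$, integers $k,b\ge1$, and $\delta'>0$. Let $n=(k+1)b-1$. There is $\lambda\ge1$ such that, for every sufficiently large or sufficiently small $t$, some chain $W$ satisfies $t^f_{\rm mix}(W,\delta')\le b$ and

$$
\max_{\mathbf p}D_g(W^n\mathbf p\Vert\boldsymbol\pi)\ge\frac1{(\lambda F)^{\circ k}(t)}\cdot
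\begin{cases}g(2^{-n}t)&\text{for large }t,\\ g(nt)&\text{for small }t.\end{cases}
$$

*Proof.* Let $G_j=(\lambda F)^{\circ j}(t)$, with $G_0=t$. We treat two cases together:

- if $t\ge\max\{\lambda,2^n\}$, set $j_0=0$ and $s=1/2$;
- if $t\le1/(2n)$, set $j_0=1$ and $s=t$.

Let $w_1\ge\dots\ge w_L$ list the numbers $1/G_{j_0},\dots,1/G_k$, each repeated $b$ times. Each is at most $1/\lambda$. For $\lambda\ge2(k+1)b$ we therefore have $w_0:=1-\sum_{\ell\ge1}w_\ell\ge1/2$.

Define a channel $V$ on $\{0,\dots,L\}$ that moves from $\ell<L$ to $\ell+1$ with probability $w_{\ell+1}/w_\ell$, and otherwise moves to $0$. It preserves $\boldsymbol\pi=(w_\ell)$, and it shifts densities:

$$
u_{i+1}(\ell+1)=u_i(\ell).\tag{3}
$$

Let $W=s\Pi+(1-s)V$. All its entries are positive. If $u_i$ is the density after $i$ steps of $V$, then the density after $i$ steps of $W$ is $1+(1-s)^i(u_i-1)$.

*Mixing under $f$.* Start at a state $x$, and let $v$ be the density after $b$ steps of $W$. We always have $u_i(0)\le1/w_0\le2$. By (3), $v(\ell)\in[s,2]$ for every $\ell\ge1$, with one possible exception. The exception is $\ell=x+b$ with $x\ge1$, where $v(\ell)\in[1,1/w_x]$.

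By construction $w_{x+b}F(1/w_x)=1/\lambda$. When $s=t$, we also have $w_\ell F(s)\le F(t)/G_1=1/\lambda$. So in both cases

$$
w_\ell F(v(\ell))\le c/\lambda\quad\text{for all }\ell\ge1,\qquad c:=F(1/2)+F(2).
$$

Now $F(v)\ge f(v)+v+1$. The states $\ell\ge1$ thus contribute at most $cL/\lambda$ to $\mathbb Ef(v)$, and they have mass at most $cL/\lambda$ under both distributions. Hence $v(0)\to1$ and $\mathbb Ef(v)\to0$ as $\lambda\to\infty$, uniformly in $t$ and $x$. Fix $\lambda$ so that $\mathbb Ef(v)\le\delta'$.

*The lower bound for $g$.* Start at state $1$ and consider state $L$, whose stationary mass is $1/G_k$.

For large $t$ we have $L=n+1$, so $u_n(L)=u_0(1)=t$. The density under $W$ is then at least $2^{-n}t\ge1$.

For small $t$ we have $L=kb$, so $u_n(L)=u_{b-1}(0)$. This is zero, because the first $b-1$ steps of $V$ move deterministically from $1$ to $b$. The density under $W$ is then $1-(1-t)^n\le nt\le1$.

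The claim follows since $g$ is non-negative and monotone on each side of $1$. ∎

### B. General Chains and the Optimal Constant

**Theorem 7.** Let $f$ and $g$ be generators.

1. $f$ controls $g$ if and only if there is an integer $m\ge1$ such that
$$
g(t)\le F^{\circ m}(t)\ \text{ for all large }t,\qquad g(mt)\le F^{\circ m}(t)\ \text{ for all small }t.\tag{4}
$$
2. If $f$ is doubling at $0$ and $\infty$, then, with $\min\emptyset=\infty$,
$$
R(f,g)=\min\Big\{k\ge1:\ \sup_{t>0}\frac{g(t)}{F^{\circ k}(t)}<\infty\Big\}.\tag{5}
$$
Moreover, for all integers $2\le k\le R(f,g)$ and $b\ge1$ and all $\delta'>0$, some chain has $t^f_{\rm mix}(W,\delta')\le b$ and $t^g_{\rm mix}(W,1)\ge kb$.

The last statement shows that the integer values in (5) are not caused by rounding short mixing times.

*Proof.* For both upper bounds, fix $\lambda$ as in (2), take $\delta'\le1/\lambda$, and let $P$ be $W$ raised to the power $t^f_{\rm mix}(W,\delta')$.

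*Sufficiency of (4).* The function $\tilde f=f+H_m$ is a generator. By Lemma 3, $P^m$ is $(\tilde f,(1+\lambda)\delta')$-mixed. Apply Lemma 4 to $\tilde f$ and $P^m$ with $r=m+1$. For small $s$ we have $ms\le\theta(s)\le1$, so (4) and (2) give

$$
g(\theta(s))\le g(ms)\le\tilde f(s)\le2h(\theta(s)).
$$

For large $t$ they give $g(t)\le\tilde f(t)$. By Fact 2, it follows that on all of $[0,\infty)$,

$$
g(t)\le C|t-1|+\tilde f(t)+2h(t).
$$

Evaluate this at $S^{m(m+1)}u$ and take expectations. Each of the three terms tends to $0$ with $\delta'$, uniformly in $W$ and $u$. Thus $R(f,g)\le m(m+1)$.

*The upper bound in (5).* Suppose $g=O(F^{\circ k})$. By (2) and Fact 2, $g(t)\le C(|t-1|+H_k(t))$. Lemma 3 gives

$$\mathbb Eg(S^ku)\le C(\varepsilon_f(\delta')+\lambda\delta'),$$

so $R(f,g)\le k$.

*Necessity of (4).* Suppose $R(f,g)<k+1$ for an integer $k\ge1$. Then there is $\delta'$ such that $t^f_{\rm mix}(W,\delta')=1$ implies $t^g_{\rm mix}(W,1)\le k$. Lemma 6 with $b=1$ gives a new constant $\lambda$ with

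$$
g(2^{-k}t)\le(\lambda F)^{\circ k}(t)\ \text{ for large }t,\qquad g(kt)\le(\lambda F)^{\circ k}(t)\ \text{ for small }t.\tag{6}
$$

Choose $j$ with $2^{j-1}\ge\lambda$. Since $F(t)\ge2t$, we have $(\lambda F)^{\circ k}\le F^{\circ jk}$ and $2^kt\le F^{\circ k}(t)$. Since $g$ decreases on $(0,1]$, (6) implies (4) with $m=jk+k$.

*The lower bound in (5).* If $f$ is doubling at both ends, changing the argument of $F$ by a bounded factor changes its value by a bounded factor. By induction, for fixed $c,\lambda,k$,

$$
(\lambda F)^{\circ k}(ct)=O(F^{\circ k}(t))\quad\text{on }(0,\infty).\tag{7}
$$

So $R(f,g)<k+1$ implies $g=O(F^{\circ k})$, by (6). The chain $W=\Pi$ shows $R(f,g)\ge1$. Together with the upper bound, this proves (5).

Finally, if $2\le k\le R(f,g)$, then $g/F^{\circ(k-1)}$ is unbounded near $0$ or $\infty$. Apply Lemma 6 with $k-1$ in place of $k$. By (7), its lower bound at time $kb-1$ exceeds $1$ for a suitable $t$. ∎

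**Example 8.** For $\alpha\ne0,1$, let $f_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)}$.

- For $\alpha>1$, we have $F^{\circ k}(t)\asymp1+t^{\alpha^k}$. Hence $R(f_\alpha,f_\beta)=\lceil\ln\beta/\ln\alpha\rceil$ for all $\beta>1$.
- For the KL divergence, $F^{\circ k}(t)\asymp t(\ln t)^k$ near $\infty$. If $g(0)<\infty$ and $g(t)\asymp t(\ln t)^\beta$ near $\infty$ with $\beta>0$, the optimal constant is $\lceil\beta\rceil$.
- For $\alpha<0$, we have $F^{\circ k}\asymp F$. Hence $R(f_\alpha,f_\beta)=\infty$ whenever $\beta<\alpha<0$.

Thus all orders above $1$ are equivalent, while no two negative orders are.

### C. Reversible Chains

Reversibility makes the behaviour of the generators at $0$ irrelevant. It also reduces the extremal chains to two states.

**Theorem 9.** For generators $f$ and $g$, the following are equivalent.

1. $f$ controls $g$ on reversible chains.
2. $f$ controls $g$ on two-state chains.
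3. For some integer $k\ge1$, we have $g_+\big(t/\varphi(t)^k\big)\le t$ for all $t\ge1$.

*Proof.* Two-state chains are reversible, so Item 1 implies Item 2.

*Item 2 implies Item 3.* By assumption there are $n$ and $\delta'$ such that, on two states, $t^f_{\rm mix}(W,\delta')=1$ implies $t^g_{\rm mix}(W,1)\le n$. For $t,\lambda\ge2$, set

$$
a=\frac1{\lambda t\varphi(t)},\qquad \varrho=\frac{a(t-1)}{1-a},\qquad\boldsymbol\pi=(a,1-a),\qquad W=\varrho I+(1-\varrho)\Pi .
$$

Then $1/(2\lambda\varphi(t))\le\varrho\le1/\lambda$. The one-step density from the first state to itself is $t$, which contributes $af(t)\le1/\lambda$ to the divergence. All other one-step densities lie in $[1-\varrho,1+\varrho]$. So for a large $\lambda$ independent of $t$, we have $t^f_{\rm mix}(W,\delta')=1$.

The $n$-step density from the first state to itself is $1+\varrho^{n-1}(t-1)\ge\varrho^{n-1}t$. Therefore

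$$
g_+\big(t/(2\lambda\varphi(t))^{n-1}\big)\le1/a=\lambda t\varphi(t).
$$

Fact 2 gives $g_+(t/(2\lambda\varphi(t))^n)\le t$. Since $\varphi\ge2$, the factor $2\lambda$ is at most a fixed power of $\varphi(t)$. This proves Item 3 for $t\ge2$. For $t\le2$ its left side is zero.

*Item 3 implies Item 1.* Let $P$ be reversible and $(f,\delta')$-mixed with $\delta'\le1$. Then $p_x(y)=p_y(x)$ and $\mathbb E[p_x\varphi(p_x)]\le3$. For $M\ge1$ define

$$
\gamma(M)=\max\{1,g(M)/M\},\qquad\tau=\inf\{t\ge1:t\ge M\varphi(t)^k\}.
$$

Write $S=S'+S''$, where $S'$ keeps the kernel entries with $p_x(y)\le\tau$. All norms below are taken with respect to $\boldsymbol\pi$.

For $t\le\tau$ we have $t^{1/k}\le M^{1/k}\varphi(t)$. Hence $\mathbb E[p_x^{1+1/k};\,p_x\le\tau]\le3M^{1/k}$, and so

$$
\Vert S'\Vert_{1\to1+1/k}\le(3^kM)^{1/(k+1)}.
$$

Since $S'$ is self-adjoint, the same bound holds for $\Vert S'\Vert_{k+1\to\infty}$. By the Riesz–Thorin theorem it holds for $\Vert S'\Vert_{q\to q'}$ whenever $1\le q\le k+1$ and $1/q-1/q'=1/(k+1)$. Composing $k+1$ such bounds gives

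$$
\Vert(S')^{k+1}\Vert_{1\to\infty}\le3^kM .
$$

If $\tau=\infty$, then $S''=0$. Otherwise $\tau=M\varphi(\tau)^k$ by continuity, and Item 3 gives $g(M)\le\tau$. Thus $\varphi(\tau)^k\ge\gamma(M)$, while $\Vert S''\Vert_{1\to1}\le3/\varphi(\tau)$. In either case, telescoping $S^{k+1}-(S')^{k+1}$ gives

$$
K_{k+1}(3^kM)\le3(k+1)\,\gamma(M)^{-1/k}.
$$

By Lemma 5, with $n=2k(k+1)$, $A=2k3^k$, and $B=(3k+3)^{2k}$,

$$
K_n(AM)\le B/\gamma(M)^2\qquad\text{for all }M\ge1.\tag{8}
$$

Two more steps remove the factor $A$. Put $\eta=2\varepsilon_f(\delta')$ and take $\delta'$ so small that $\eta A\le1/4$. The kernel of $S^2$ satisfies

$$
\mathbb E[p_xp_y]\ge(\mathbb E\min\{p_x,p_y\})^2\ge(1-\eta/2)^2\ge1-\eta.
$$

So $S^2=(1-\eta)\mathbb E+\eta\tilde S$, where $\tilde S$ is positive, fixes $1$, and preserves means. For a density $u$, let $v=S^{n+2}u$. Then $v\ge1/2$ and $\mathbb E|v-1|\le2\eta$. For $M\ge4$ we have $1+\eta AM\le M/2$, so (8) gives

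$$
\mathbb E[v;\,v\ge M]\le2\,\mathbb E(v-M/2)_+\le2\eta B/\gamma(M)^2 .
$$

Since $\gamma$ is continuous, non-decreasing, and at least $1$,

$$
\mathbb E[g(v);\,v\ge4]\le\int_0^\infty\mathbb E[v;\,v\ge4,\ \gamma(v)\ge y]\,dy\le2\eta B\int_0^\infty\min\{1,y^{-2}\}\,dy=4\eta B.
$$

On $[1/2,4]$ we have $g(t)\le C|t-1|$. Thus $\mathbb Eg(v)\le(4B+2C)\eta$, which tends to $0$ with $\delta'$. Hence (1), restricted to reversible chains, is at most $n+2$. ∎

**Corollary 10.** On reversible chains:

1. $f$ is equivalent to total variation if and only if $f(t)=O(t)$ as $t\to\infty$.
2. $f$ is equivalent to KL if and only if $\ln\varphi(t)\asymp\ln\ln t$ as $t\to\infty$.
3. $f$ controls every generator if and only if it controls $\chi^2$, if and only if $f(t)\ge t^{1+c}$ for some $c>0$ and all large $t$.

*Proof.* We apply Item 3 of Theorem 9. Every generator controls total variation, and total variation controls exactly those with $g(t)=O(t)$.

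KL controls $g$ exactly when $g(t)\le t(\ln t)^C$ for some $C$ and all large $t$. Conversely, $f$ controls KL exactly when $\varphi(t)\ge(\ln t)^c$ for some $c>0$ and all large $t$.

If $f$ controls $\chi^2$, then $\varphi(t)^k\ge t/(1+\sqrt t)$, which gives the stated growth. That growth in turn gives $t/\varphi(t)^k\le1$ for all $t\ge1$ once $k$ is large, so the criterion holds for every $g$. ∎

Table I lists the consequences for common divergences.

| Divergence | Growth at $0$ | Growth at $\infty$ | Class on reversible chains |
|---|---|---|---|
| Total variation, Jensen–Shannon, triangular, $f_\alpha$ for $0<\alpha<1$ | $1$ | $t$ | TV |
| Reverse KL | $\ln(1/t)$ | $t$ | TV |
| $f_\alpha$ for $\alpha<0$, including Neyman $\chi^2$ | $t^\alpha$ | $t$ | TV |
| KL | $1$ | $t\ln t$ | KL |
| Jeffreys, arithmetic-geometric mean | $\ln(1/t)$ | $t\ln t$ | KL |
| $f_\alpha$ for $\alpha>1$, including Pearson $\chi^2$ | $1$ | $t^\alpha$ | $\chi^2$ |
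| Symmetric $\chi^2$ | $1/t$ | $t^2$ | $\chi^2$ |

*Table I. On general chains, different rows are inequivalent. Each row lies in one class, except the third, which has one class for each $\alpha$.*

**Example 11.** For $\beta\in(0,1)$, let $g_\beta(t)=1-t$ on $(0,1]$ and $g_\beta(t)=\int_1^t e^{(\ln x)^\beta}dx$ on $[1,\infty)$. Then $\ln(g_\beta(t)/t)\sim(\ln t)^\beta$. By Theorem 9, $g_\beta$ does not control $g_{\beta'}$ for $\beta'>\beta$, even on two-state chains. So there is a continuum of equivalence classes, although Table I meets only three of the reversible ones.

## V. Extending Results to Quantum $f$-Divergences

In the quantum setting one must choose both a generator and a way of extending it to non-commuting states. We now ask when the second choice affects the mixing time.

### A. Background

We consider finite-dimensional *primitive* channels $\mathcal E$, meaning that $\mathcal E^n(\rho)\to\pi$ for every state $\rho$, where $\pi$ has full rank. Mixing times and control are defined as before, with a maximum over input states and with $\mathcal E$ ranging over all dimensions.

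The *measured* divergence $D^{\rm M}_f(\rho\Vert\pi)$ is the supremum over measurements of $D_f$ between the outcome distributions. It lies below every quantum $f$-divergence in the sense of [1], that is, every functional that satisfies data processing and equals $D_f$ on classical states.

Let $\rho=\sum_i\lambda_i|x_i\rangle\langle x_i|$ and $\pi=\sum_j\mu_j|y_j\rangle\langle y_j|$. The Nussbaum–Szkoła distributions [14] are

$$
p(i,j)=\lambda_i|\langle x_i|y_j\rangle|^2,\qquad q(i,j)=\mu_j|\langle x_i|y_j\rangle|^2.
$$

The *Petz* divergence is $\overline D_g(\rho\Vert\pi)=D_g(\mathbf p\Vert\mathbf q)$. It satisfies data processing when $g$ is operator convex [15]. Cauchy–Schwarz and the Powers–Størmer inequality [16] give

$$
\Vert\mathbf p-\mathbf q\Vert_1\le2\Vert\sqrt\rho-\sqrt\pi\Vert_2\le2\Vert\rho-\pi\Vert_1^{1/2}.\tag{9}
$$

Let $\Lambda$ be the random variable $\lambda_i/\mu_j$ with $(i,j)$ drawn from $\mathbf p$.

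**Lemma 12** (cf. [13])**.** For all $M,N>0$,

$$\Pr[\Lambda\ge N]\le2\Big(\frac MN+\operatorname{Tr}(\rho-M\pi)_+\Big).$$

*Proof.* Assume $z:=\Pr[\Lambda\ge N]>0$, and define

$$
X=z^{-1/2}\sum_{\lambda_i\ge N\mu_j}\langle y_j|x_i\rangle\,|y_j\rangle\langle x_i| .
$$

Then $\operatorname{Tr}\rho X=\sqrt z$, $\operatorname{Tr}\rho X^*X=1$, and $\operatorname{Tr}\pi XX^*\le1/N$. Write $X=Y(I+X^*X)^{1/2}$, so that $YY^*\le I$ and $YY^*\le XX^*$. By Cauchy–Schwarz,

$$
z\le\operatorname{Tr}[\rho YY^*]\operatorname{Tr}[\rho(I+X^*X)]\le2\big(M\operatorname{Tr}\pi XX^*+\operatorname{Tr}(\rho-M\pi)_+\big).\qquad∎
$$

### B. Extension of Results

The following theorem does not require operator convexity.

**Theorem 13.** Let $f,g$ be generators, with $f$ doubling at $\infty$ and $g(0)<\infty$. Then $D_f^{\rm M}$ controls $\overline D_g$ on primitive channels if and only if, for some integer $r\ge1$,

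$$
g\big(t\varphi(t)^r\big)=O\big(t\varphi(t)^{2r}\big)\qquad\text{as }t\to\infty.\tag{10}
$$

*Proof.* Doubling gives an integer $a\ge1$ such that

$$
\varphi(ct)\le c^a\varphi(t)\qquad\text{for }c\ge2,\ t\ge1.\tag{11}
$$

By induction, for each $n$ there is an integer $r_n$ with

$$
F^{\circ n}(t)\le t\varphi(t)^{r_n}\qquad\text{for }t\ge1.\tag{12}
$$

*Sufficiency.* After replacing the channel by a power, assume $D^{\rm M}_f(\mathcal E(\sigma)\Vert\pi)\le\delta'$ for all states $\sigma$. Measuring in the eigenbasis of $\mathcal E(\sigma)-\pi$ gives $\Vert\mathcal E(\sigma)-\pi\Vert_1\le\varepsilon_f(\delta')$.

Define $K_n(M)=\max_\sigma\operatorname{Tr}(\mathcal E^n(\sigma)-M\pi)_+$. The proof of Lemma 5 applies with operator inequalities, because $A\le B$ and $B\ge0$ imply $\operatorname{Tr}A_+\le\operatorname{Tr}B$.

Let $M\ge1$ and measure the projector onto the positive part of $\mathcal E(\sigma)-M\pi$. If it is non-zero, its probabilities $p$ and $q$ under $\mathcal E(\sigma)$ and $\pi$ satisfy $p>Mq$. Hence $\delta'\ge qf(p/q)\ge pf(M)/M$. Also $2K_1(M)\le\varepsilon_f(\delta')$. For small $\delta'$ we conclude that

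$$
K_1(M)\varphi(M)\le\delta'+\varepsilon_f(\delta')\le1.\tag{13}
$$

Put $s=r(a+1)+1$ and $\rho=\mathcal E^s(\sigma)$. For $N\ge2^s$, let $M\ge1$ be the solution of $N=M\varphi(M)^s$, and set $\psi(N)=\varphi(M)^s$. The function $\psi$ is continuous and non-decreasing. By (13) and Lemma 5, $K_s(sM)\le1/\psi(N)$. Lemma 12 then gives

$$
\Pr[\Lambda\ge N]\le2(s+1)/\psi(N).\tag{14}
$$

Next let $t\ge1$ be the solution of $N=t\varphi(t)^r$. By (11), the point $t_0=M\varphi(M)$ satisfies $t_0\varphi(t_0)^r\le N$, so $t\ge M\varphi(M)$. By (10), there is $N_0\ge2^s$ such that for $N\ge N_0$,

$$
\frac{g(N)}N\le\frac{CN}t\le C\,\psi(N)^{1-1/s}.\tag{15}
$$

Let $z=\Pr[\Lambda\ge N_0]$, so that $z\le2\Vert\mathbf p-\mathbf q\Vert_1$. By (14) and (15), the terms with $\Lambda\ge N_0$ contribute to $\overline D_g(\rho\Vert\pi)$ at most

$$
C\int_0^\infty y^{-1/s}\min\Big\{z,\frac{2(s+1)}y\Big\}\,dy=O(z^{1/s}).
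$$

Since $g(0)<\infty$, Fact 2 bounds the remaining terms by $O(\Vert\mathbf p-\mathbf q\Vert_1)$. By (9), both contributions tend to $0$ with $\delta'$, uniformly in $\mathcal E$ and $\sigma$. This proves control with constant $s$.

*Necessity.* Control gives $n$ and $\delta'$ such that measured $f$-mixing to accuracy $\delta'$ in one step implies $\overline D_g(\mathcal E^n(\sigma)\Vert\pi)\le1$ for all $\sigma$. We test this on a coherent version of the chain in Lemma 6.

For $t\ge4$, set $w_j=1/F^{\circ(j-1)}(t)$ for $1\le j\le n+1$. Then $w_0:=1-\sum_{j\ge1}w_j\ge1/2$. Let $\pi=\sum_jw_j|j\rangle\langle j|$. Put $c_j=\sqrt{w_{j+1}/w_j}$ for $1\le j\le n$, and $c_{n+1}=0$. Let $\Psi$ be the channel with Kraus operators

$$
A_0=|0\rangle\langle0|+\sum_{j=1}^nc_j|j+1\rangle\langle j|,\qquad A_j=\sqrt{1-c_j^2}\,|0\rangle\langle j|\quad(1\le j\le n+1).
$$

The state $\Psi(\pi)$ is diagonal and at most $2\pi$. For $0<\eta<1/(4(n+2))$, define

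$$
\mathcal E(X)=\eta\Psi(X)+\operatorname{Tr}[X]\,(\pi-\eta\Psi(\pi)).
$$

This is a channel. It is primitive, since $\mathcal E^i(\sigma)=\pi+\eta^i\Psi^i(\sigma-\pi)$.

We first bound the measured divergence. Let $\nu$ be the diagonal part of $\Psi(\sigma)$. A positive matrix is at most its dimension times its diagonal part. So with $\theta=(n+2)\eta$,

$$
(1-2\eta)\pi\le\mathcal E(\sigma)\le\pi+\theta\nu.\tag{16}
$$

We have $\nu_0/w_0\le2$, $\nu_1=0$, and $\nu_{j+1}/w_{j+1}\le1/w_j$ for $j\ge1$. Hence

$$\sum_jw_jf_+(\nu_j/w_j)\le f(2)+n.$$

Fix a measurement, and let $u$ and $v$ be the outcome likelihood ratios of $\mathcal E(\sigma)$ and $\nu$ with respect to $\pi$. By (16) and convexity,

$$
f(u)\le f(1-2\eta)+f_+(1+\theta v)\le f(1-2\eta)+f\big(\tfrac1{1-\theta}\big)+\theta f_+(v).
$$

Since $\nu$ and $\pi$ are diagonal, classical data processing bounds the mean of $f_+(v)$ by $f(2)+n$. We can therefore fix $\eta$, independently of $t$, so that $D_f^{\rm M}(\mathcal E(\sigma)\Vert\pi)\le\delta'$ for all $\sigma$.

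Now let $\rho$ be the output of $\mathcal E^n$ on $(|0\rangle+|1\rangle)/\sqrt2$, and put $N=F^{\circ n}(t)=1/w_{n+1}$. The only off-diagonal entries of $\rho$ connect $0$ with $n+1$, and they equal

$$
\zeta=\tfrac12\eta^nc_1\cdots c_n=\tfrac12\eta^n\sqrt{t/N}.
$$

By (16), $\rho_{00}\ge1/4$. So the top eigenvalue $\ell$ of this $2\times2$ block lies in $[1/4,1]$. Its unit eigenvector $\xi$ satisfies $(\ell-\rho_{n+1,n+1})\xi_{n+1}=\zeta\xi_0$. Hence $|\xi_{n+1}|\ge\zeta|\xi_0|$, and so $|\xi_{n+1}|^2\ge\zeta^2/2$. Keeping one term of the Petz divergence gives

$$
1\ge\overline D_g(\rho\Vert\pi)\ge\frac{g(N\ell)}N\,|\xi_{n+1}|^2\ge\frac{\eta^{2n}\,t\,g(N/4)}{8N^2}.\tag{17}
$$

Finally, take $r=r_n$ from (12). Given $t'\ge4$, choose $t$ so that $N=4t'\varphi(t')^r$. By (12) we have $t\ge t'$. Then (17) gives $g(t'\varphi(t')^r)\le128\,\eta^{-2n}t'\varphi(t')^{2r}$, which is (10). ∎

Call a generator *subquadratic* if $f(0)<\infty$ and, for some $c\in(0,1)$, the function $f(t)/t^{2-c}$ is eventually non-increasing. The KL generator and $f_\alpha$ for $\alpha\in(0,1)\cup(1,2)$ are subquadratic and operator convex.

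**Corollary 14.** The following hold on primitive quantum channels.

1. If $f$ is subquadratic and operator convex, all divergences between $D^{\rm M}_f$ and $\overline D_f$ have equivalent mixing times. This includes the measured and Umegaki relative entropies.
2. If $f$ and $g$ are subquadratic and operator convex, then $\overline D_f$ controls $\overline D_g$ if and only if $f$ controls $g$ on classical chains.
3. The Petz $\chi^2$-divergence is not controlled by $D_f^{\rm M}$ for any $f$ that is doubling at $\infty$. It is also not controlled by $\overline D_{f_\alpha}$ for any $1<\alpha<2$.

*Proof.* Subquadratic generators are doubling at $\infty$. Suppose $f$ and $g$ are subquadratic and $f$ controls $g$ classically. Theorem 7 and (12) give $g(t)\le t\varphi(t)^m$ for some $m$ and all large $t$. Therefore

$$
g(t\varphi(t)^r)\le t\varphi(t)^{m+(2-c)r},
$$

which implies (10) for $r\ge m/c$. So $D_f^{\rm M}$ controls $\overline D_g$. Since $D^{\rm M}_f\le\overline D_f$ for operator convex $f$, this proves Item 1 and one direction of Item 2.

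For the other direction, view a classical chain as a quantum channel that first dephases its input. This preserves its mixing times.

For Item 3, note that (10) fails for $g(t)=(t-1)^2$, whatever $\varphi$ and $r$ are. The statement about $\overline D_{f_\alpha}$ then follows from Item 1 and transitivity. ∎

By Example 8, $f_\alpha$ controls $\chi^2$ on classical chains for every $\alpha>1$, so Item 3 is a purely quantum effect. The Petz $\chi^2$-divergence bounds the asymptotic rates of many Petz divergences [1], yet its mixing time can exceed that of each order $\alpha\in(1,2)$ by an unbounded factor.

We have not determined the optimal constants in Theorems 9 and 13, and we have not treated the quantum case with $g(0)=\infty$.
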